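# The Limits of Private Compression: Two-Party Differential Privacy Can Require $2^{\Omega(\sqrt n)}$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much interaction two parties need in order to analyze their joint data with information-theoretic differential privacy. We exhibit a sensitivity-1 function of two databases, each with $n$ records of polynomial length, that can be computed privately with constant error, but only in $2^{\Theta(\sqrt n)}$ rounds. Every private protocol with $2^{o(\sqrt n)}$ rounds has error $\Omega(\sqrt n)$, however long its messages are. The function can be chosen so that this remains true when the privacy parameter is multiplied by any prescribed constant, or, with longer records, by $n^{1/7}$. Consequently, private protocols cannot be compressed with privacy and communication bounds that are independent of their number of rounds. This answers a question of McGregor, Mironov, Pitassi, Reingold, Talwar, and Vadhan in the negative.

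The upper bound uses a connection between differential privacy and ascending auctions. The lower bound shows that, in a short protocol, the times at which one party begins to react to its input predict many bits of the other party's input.

## 1 Introduction

A server that holds a database can answer any query of sensitivity one with constant error while satisfying differential privacy [DMNS06]. It sends a single noisy number. When the data is divided between two parties, as in the work of Dwork and Nissim [DN04], they must interact, and each must protect its records from the other. Secure function evaluation lets them imitate the server efficiently, but only against computationally bounded adversaries [BNO08, MPRV09].

**Two-party differential privacy.** McGregor et al. [MMP+11] showed that information-theoretic privacy has a price in accuracy: the Hamming distance cannot be computed with error much below $\sqrt n$. Later work sharpened and extended such bounds [CGKM21, HMST22]. These results identify tasks that no private protocol can solve. We are interested in the tasks that some private protocol can solve.

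> Question 1. *If a function can be approximated by a differentially private protocol, can it be approximated, with comparable privacy and error, using polynomial communication?*

Without privacy the answer is trivially yes, since a party can send its input. With privacy there was good evidence for the same answer. The transcript of an $\epsilon$-differentially private protocol carries only $O(\epsilon n)$ bits of information. Moreover, an $r$-round protocol can be simulated with privacy $O(r\epsilon)$ and roughly $r\epsilon n$ bits, over any alphabet [MMP+11, Theorem 4.12]. McGregor et al. asked whether the dependence on $r$ is needed.

> Question 2. *Is there a private compression theorem whose privacy and communication bounds are independent of the number of rounds?*

**The limitations of short protocols.** We answer both questions in the negative.

**Theorem 5.4** (Section 5.3)**.** *There is a constant $\beta>0$ such that for all large $n$ and all $1\le K\le n^{1/7}$, there is a sensitivity-1 function $f\colon\Sigma^n\times\Sigma^n\to\mathbb Z$, on records of $n^{O(K)}$ bits, with the following properties.*

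*(a) A 1-differentially private protocol with $2^{O(\sqrt n/K^2)}$ rounds computes $f$ with expected error at most 5 on every input.*

*(b) Every $(K,2^{-\sqrt n})$-differentially private protocol with at most $2^{\beta\sqrt n/K^2}$ rounds has, on some input, error at least $\beta\sqrt n/K^2$ with probability greater than $1/3$.*

To our knowledge, this is the first superpolynomial lower bound on the communication needed for a feasible task in two-party differential privacy. It is unconditional, and it uses only the privacy of the transcript of honest parties.

For constant $K$ the function has polynomial-size circuits. Under standard cryptographic assumptions it therefore has an efficient computationally private protocol with constant error. The two notions of privacy give the same accuracy for this function, while their communication costs are $\mathrm{poly}(n)$ and $2^{\Omega(\sqrt n)}$.

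At the other end of the range, the theorem shows that compression to polynomial length over arbitrary alphabets must lose a polynomial factor in privacy. We also prove a separation for one-bit records, with polynomially small $\epsilon$ (Theorem 5.5).

**Ascending auctions and privacy.** Two parties can compare $L$-bit numbers by counting upward until one of them says stop. This can take $2^L$ steps. It exposes the smaller number, but gives only a lower bound on the larger one.

We arrange such comparisons in a tree of depth $h$. The parties walk down the tree, entering a node when Alice's number there is at most Bob's. Bob holds one item for each leaf, and it affects his numbers along the path to that leaf. The walk never enters a node at which Bob's number was exposed. So each item affects at most one exposed number, and its privacy loss is $O(L)$.

**Parting times and round complexity.** We show that a short protocol must lose $\Omega(hL)$ on a single item. Each node has so many children that Alice cannot afford to react to most of them. She must, however, react to the child that the walk enters. We call the round in which she does so a *parting time*. The transcript up to that round predicts many bits of Bob's number at that child. If there are few rounds, all $h$ parting times can be guessed, and together they reveal $\Omega(hL)$ bits about the item at the end of the walk. An expander encoding then turns the gap between $L$ and $hL$ into Theorem 5.4.

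**Earlier work.** Kushilevitz [Kus92] showed that *perfectly* private computation can require exponentially many rounds. Feigenbaum, Jaggard, and Schapira [FJS10] and Ada et al. [ACC+14] studied tradeoffs between communication and privacy approximation ratios for auctions. The ascending auction comes from that line of work. Those measures compare the transcript with the function value, and the bounds do not transfer to differential privacy. Indeed, a single comparison has an efficient differentially private protocol at a cost roughly logarithmic in $L$ [HPB+26]. In the local model, interaction is known to give exponential savings in the number of samples [JMR20, DF20].

Our hard comparisons are instances of Augmented Index. Tradeoffs between the information revealed by the two players in that problem were proved by Jain and Nayak [JN14] and Chakrabarti et al. [CCKM13]. We need a different tradeoff, which depends on the number of rounds and adds up along a path of comparisons. Stopping a protocol when its accumulated divergence crosses a threshold is an idea used in compression by Barak et al. [BBCR10].

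## 2 Definitions

A database is a string in $\Sigma^n$, where $\Sigma$ is finite, and its symbols are called records. Distances between databases are Hamming distances. A function has *sensitivity* at most $\lambda$ if changing one record changes its value by at most $\lambda$.

In an $r$-round protocol, Alice speaks in the odd rounds and Bob in the even rounds. Messages come from a countable set and may be empty or arbitrarily long. Shared coins, if any, are included in the first message. The transcript is $\pi=(\pi_1,\dots,\pi_r)$. A party's *view* consists of its input, its coins, and $\pi$. One designated party computes the output from its view.

**Definition 2.1** (Differential privacy)**.** *Distributions $P$ and $Q$ are $(\epsilon,\delta)$-close if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. A protocol is $(\epsilon,\delta)$-differentially private if, whenever one record of one party is changed, the two distributions of the other party's view are $(\epsilon,\delta)$-close. We omit $\delta$ when it is zero.*

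We use three standard facts (for the first two, see [DR14]).

1. Changing $k$ records gives transcript distributions that are $(k\epsilon,ke^{k\epsilon}\delta)$-close.
2. If $P$ and $Q$ are $(\epsilon,\delta)$-close, their $k$-fold products are $(k\epsilon,k\delta)$-close.
3. The probability of a transcript or prefix $\pi$ on input $(x,y)$ factors as $A_x(\pi)B_y(\pi)$. Here $A_x(\pi)$ is the probability that Alice sends her messages in $\pi$ when she receives Bob's, and $B_y(\pi)$ is defined symmetrically. If $\ln A_x(\pi)$ and $\ln B_y(\pi)$ have sensitivity at most $\epsilon$ for every possible $\pi$, then the protocol is $\epsilon$-differentially private.

**Definition 2.2** (Distances)**.** *The statistical distance is $\|P-Q\|_{SD}=\frac12\sum_\omega|P(\omega)-Q(\omega)|$. The squared Hellinger distance is $\mathrm{Hel}(P,Q)=1-\sum_\omega\sqrt{P(\omega)Q(\omega)}$.*

The function $\mathrm{Hel}$ is jointly convex, and $\|P-Q\|_{SD}\le\sqrt{2\,\mathrm{Hel}(P,Q)}$. If a uniform bit $Z$ determines whether $\Pi$ is drawn from $P$ or from $Q$, then $\mathrm{Hel}(P,Q)\le \mathsf I(Z;\Pi)$, with mutual information measured in bits [BYJKS04].

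## 3 Differential Privacy and Ascending Auctions

In this section and the next we work with a communication problem whose inputs are not yet encoded as databases. The encoding is given in Section 5.

### 3.1 The Tree Walk Problem

Fix positive integers $h,L,m$, and let $M=2m$. Consider the complete ordered $M$-ary tree of depth $h$. It has $N=M^h$ leaves and fewer than $2N$ nodes. We identify $\{0,1\}^L$ with $\{0,\dots,2^L-1\}$, most significant bit first.

**Definition 3.1** (Tree walk)**.** *Alice's input $a$ gives each non-root node $u$ a* bid *$a_u\in\{0,1\}^L\cup\{\infty\}$. Bob's input $v$ gives each leaf $\kappa$ an* item *$v_\kappa=(v_{\kappa,1},\dots,v_{\kappa,h})\in(\{0,1\}^L)^h$. For a node $u$ at depth $p\geq 1$, put*
$$b_u=\bigoplus_{\kappa\text{ a leaf in the subtree of }u}v_{\kappa,p}.$$
*The node $u$ is* open *if $a_u\le b_u$, and* closed *otherwise. Starting at the root, repeatedly move to the first open child. Then $\mathsf{Walk}(a,v)=1$ if this reaches a leaf, and $\mathsf{Walk}(a,v)=0$ otherwise.*

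### 3.2 A Private Protocol with Many Rounds

As in the sparse vector technique [DNR+09], the following protocol pays only once for a long sequence of negative answers.

**Proposition 3.2.** *Suppose $N\le2^{L/2}$. There is a protocol with at most $hM2^{L+1}$ rounds whose transcript determines $\mathsf{Walk}(a,v)$, except with probability $4\cdot2^{-L/2}$. Every possible transcript $\pi$ satisfies:*

*(i) $A_a(\pi)\le e^{3hL}A_{a'}(\pi)$ for all $a,a'$;*

*(ii) $B_v(\pi)\le e^{3L}B_{v'}(\pi)$ whenever $v,v'$ differ in one item;*

*(iii) $B_v(\pi)\le e^{3hML}B_{v'}(\pi)$ for all $v,v'$.*

*Proof.* The parties first perturb their numbers. With probability $1-2^{-L}$, Alice sets $\tilde a=a$. Otherwise she picks a uniform leaf, puts independent uniform bids from $\{0,1\}^L\cup\{\infty\}$ on the path to it, and bids $\infty$ elsewhere.

Bob *marks* each leaf and *scrambles* each node, all independently with probability $2^{-L}$. If $u$ is scrambled, $\tilde b_u$ is uniform in $\{0,1\}^L$. If $u$ is not scrambled and its subtree contains a marked leaf, then $\tilde b_u=2^L-1$. Otherwise $\tilde b_u=b_u$.

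They now carry out the walk on $(\tilde a,\tilde b)$, testing the children of the current node in order. To test $u$, they go through $j=0,1,\dots,2^L-1$. Alice says whether $\tilde a_u=j$, and if so the test ends with $u$ declared open. Otherwise Bob says whether $\tilde b_u=j$, and if so the test ends with $u$ declared closed. At most $hM$ nodes are tested. The result is correct unless some perturbation occurs, which has probability at most $4N2^{-L}$.

Fix $\pi$, and let $j_u$ be the value at which the test of $u$ ended. Consistency with $\pi$ means exactly the following:

- at nodes declared open, $\tilde a_u=j_u$ and $\tilde b_u\ge j_u$;
- at nodes declared closed, $\tilde a_u>j_u$ and $\tilde b_u=j_u$.

The nodes declared open lie on one path, so one of Alice's replacement inputs is consistent with $\pi$. Hence $A_a(\pi)\ge2^{-L}N^{-1}(2^L+1)^{-h}\ge e^{-3hL}$, which gives (i). Scrambling every tested node to $j_u$ shows that $B_v(\pi)\ge2^{-2hML}$, which gives (iii).

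For (ii), let $v,v'$ differ at $\kappa$. No proper descendant of a node declared closed is tested. So the path to $\kappa$ contains at most one node $w$ declared closed. Fix all of Bob's coins except the mark of $\kappa$ and, if $w$ exists, the scrambling coins of $w$. Suppose that some setting of the remaining coins makes $v$ consistent with $\pi$.

Then $v'$ is consistent with $\pi$ when $\kappa$ is marked and $w$ is scrambled to $j_w$. Indeed, nodes off the path are unaffected. A node on the path that was declared open either keeps its scrambled value or receives $2^L-1$. This setting has probability at least $2^{-3L}$, so $B_{v'}(\pi)\ge2^{-3L}B_v(\pi)$. □

## 4 Differential Privacy and Round Complexity

We now show that the bound in (ii) cannot be approached with few rounds. Write $P_{a,v}$ for the distribution of the transcript on input $(a,v)$.

**Theorem 4.1.** *Consider an $r$-round protocol whose transcript determines $\mathsf{Walk}(a,v)$ with error probability at most $0.01$ on every input. Suppose that*

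*(A) $P_{a,v}$ and $P_{a',v}$ are $(\Lambda_A,\delta)$-close for all $a,a',v$;*

*(B) $P_{a,v}$ and $P_{a,v'}$ are $(\Lambda_B,\delta)$-close whenever $v,v'$ differ in one item.*

*If $L\ge10^4$, $m\ge10^7h(\Lambda_A+2)$, and $\delta\le10^{-8}/h$, then*
$$\Lambda_B\ge h\left(\frac L{200}-\ln(r+1)\right)-4.$$

When $N\le 2^{L/2}$, Bob can achieve $\Lambda_B=O(hL)$ by sending all the numbers $b_u$ at once, after scrambling them as above. Alice then announces the answer by randomized response. Thus $2^{L/200}$ rounds improve on this simple protocol by at most a constant factor.

### 4.1 Parting Times

Fix a protocol as in the theorem. A *strategy* $S$ for Alice specifies a distribution $S(\cdot\mid\pi_{<t})$ for each odd $t$ and each prefix $\pi_{<t}$. Put $S(\pi)=\prod_{t\text{ odd}}S(\pi_t\mid\pi_{<t})$. Against Bob with input $v$, the transcript has distribution $P_{S,v}(\pi)=S(\pi)B_v(\pi)$.

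A distribution $\mu$ on Alice's inputs *induces* the strategy
$$S(\pi_t\mid\pi_{<t})=\frac{\mathrm E_{a\sim\mu}A_a(\pi_{\le t})}{\mathrm E_{a\sim\mu}A_a(\pi_{<t})},$$
with a fixed default when the denominator vanishes. This strategy depends only on $\mu$, and $P_{S,v}=\mathrm E_{a\sim\mu}P_{a,v}$ for every $v$.

**Definition 4.2** (Parting time)**.** *Let $\theta=10^{-4}/h$. For strategies $S,S'$, put $\eta_t=\mathrm{Hel}(S(\cdot\mid\pi_{<t}),S'(\cdot\mid\pi_{<t}))$ for odd $t$, and $\eta_t=0$ for even $t$. The* parting time *$\tau(S,S')$ is the least $t$ with $\eta_1+\dots+\eta_t>\theta$. It is $r+1$ if there is no such $t$.*

The parting time is a function of $\pi$, and *whether $\tau\le t$ is determined by $\pi_{<t}$*. The sums above form a discrete Hellinger process (see [JS03]). We prove the properties that we need.

**Lemma 4.3.** *Let $P=P_{S,v}$, $P'=P_{S',v}$, and $\tau=\tau(S,S')$.*

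*(a) If $\sum_t\eta_t\le\lambda$ on every transcript, then $\|P-P'\|_{SD}\le\sqrt{2\lambda}$.*

*(b) $P'[\tau\le r]\le4\,\mathrm{Hel}(P,P')/\theta$.*

*(c) The distributions of $(\tau,\pi_{<\tau})$ under $P$ and $P'$ are at statistical distance at most $0.015$.*

*Proof.* Consider the strategy whose next-message probabilities are $\sqrt{SS'}/(1-\eta_t)$, defined arbitrarily when $\eta_t=1$. Let $Q$ be its transcript distribution against $v$. Then
$$G(\pi):=\sqrt{P(\pi)P'(\pi)}=Q(\pi)\prod_t(1-\eta_t).$$
Under the hypothesis of (a), the product is at least $1-\lambda$. So $\mathrm{Hel}(P,P')\le\lambda$, and (a) follows.

For (b), we have $G(\pi)(1+\sum_t\eta_t)\le Q(\pi)$. Summing over $\pi$ gives $\sum_\pi G(\pi)\sum_t\eta_t\le\mathrm{Hel}(P,P')$. Hence the $G$-mass of $\{\tau\le r\}$ is at most $\mathrm{Hel}(P,P')/\theta$. Pointwise, $P'\le2G+(\sqrt P-\sqrt{P'})^2$, so $P'[\tau\le r]\le(2/\theta+2)\,\mathrm{Hel}(P,P')$.

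For (c), let $S''$ follow $S$ in rounds $t<\tau$ and $S'$ afterwards. It gives $(\tau,\pi_{<\tau})$ the same distribution as $S$ does. By (a), $P_{S'',v}$ is within $\sqrt{2\theta}\le0.015$ of $P'$. □

### 4.2 The Hard Distribution

For $b\in\{0,1\}^L$ and $i\in[L]$, define the $L$-bit number
$$\mathrm{probe}(b,i)=b_1\cdots b_{i-1}\,1\,0\cdots0.$$
It depends only on the first $i-1$ bits of $b$, and it is at most $b$ exactly when $b_i=1$. Let $\mathrm{Open}(b)$ be the distribution of $\mathrm{probe}(b,i)$ for a uniform $i$ with $b_i=1$. Let $\mathrm{Closed}(b)$ be its distribution for a uniform $i$ with $b_i=0$. If no such $i$ exists, these distributions are concentrated on $0$ and $\infty$, respectively.

Fix $v$, and group the children of each node into $m$ pairs of *twins*. A *thread* is a downward path ending at a leaf, with a bid on each of its nodes. A *random open thread from $w$* follows a uniform path from $w$ to a leaf, and draws the bid at each node $u$ independently from $\mathrm{Open}(b_u)$. A *random decoy from $w$* is the same, except that the bid at $w$ is drawn from $\mathrm{Closed}(b_w)$.

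To *surround* a node $w$, consider each of the other $m-1$ pairs of twins under the parent of $w$. Independently with probability $1/2$, choose a uniform node of the pair, place a random decoy from it, and surround each node of that decoy except the first. The recursion ends because the depth increases. Note that surrounding $w$ neither reads nor writes anything in the subtrees of $w$ and its twin, or at the ancestors of $w$.

For a thread $\rho$ starting at depth 1, let $S(\rho)$ be the strategy induced by the following random input: place $\rho$, surround all its nodes, and bid $\infty$ everywhere else.

The *setup* of our experiment consists of the following random choices.

1. Choose $v$ uniformly.
2. Choose a random open thread $\rho$ from a uniform child of the root. Call its nodes $u_1,\dots,u_h=\kappa$ and its bids $\alpha_1,\dots,\alpha_h$. Write $b^p=b_{u_p}$.
3. For each $p<h$, choose a random open thread $\xi_p$ from the twin of $u_{p+1}$. Let $\xi_h$ be empty.

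Put $S=S(\rho)$. For $p\in[h]$, let $S_p$ be the strategy induced by placing only the bids $\alpha_1,\dots,\alpha_{p-1}$, surrounding $u_1,\dots,u_p$, and bidding $\infty$ elsewhere. All inputs underlying $S$ have $\mathsf{Walk}(a,v)=1$. All inputs underlying $S_p$ have $\mathsf{Walk}(a,v)=0$.

For a bid $\alpha$, let $\rho_p^\alpha$ be the thread that follows $u_1,\dots,u_p$ with bids $\alpha_1,\dots,\alpha_{p-1},\alpha$, and then continues with $\xi_p$. Define
$$\tau_p=\tau(S,S_p),\qquad\tau_p^\alpha=\tau(S(\rho_p^\alpha),S_p).$$

We write $\Pr$ and $\mathrm E$ for a random setup followed by $\pi\sim P_{S,v}$. We write $\Pr_p$ and $\mathrm E_p$ for a random setup followed by $\pi\sim P_{S_p,v}$. The first step is to show that Alice rarely reacts to a decoy.

**Lemma 4.4.** *If $\alpha$ is a fresh sample from $\mathrm{Closed}(b^p)$, then $\Pr_p[\tau_p^\alpha\le r]\le0.01$.*

*Proof.* Fix $v$ and the first $p-1$ nodes and bids of $\rho$. The part of $\rho_p^\alpha$ from depth $p$ onward is then a random decoy from a uniform child of $u_{p-1}$, where $u_0$ is the root.

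Sample the surroundings of $u_1,\dots,u_{p-1}$. For each pair $k\in[m]$ under $u_{p-1}$, sample a decoy from a uniform node of the pair, together with the surroundings of its later nodes. Call all these choices $\omega$. For $z\in\{0,1\}^m$, form the input containing the bids and surroundings of $u_1,\dots,u_{p-1}$, together with the surrounded decoys $k$ for which $z_k=1$. Let $Q_z$ be its transcript distribution against $v$.

Fix $\omega$, let $z$ be uniform, and let $\Pi\sim Q_z$. By (A), the event $Q_z(\Pi)>2e^{\Lambda_A}Q_{0^m}(\Pi)$ has probability at most $2\delta$. Put $Q^*=\frac12(Q_{0^m}+\mathrm E_zQ_z)$. The ratio $Q_z(\Pi)/Q^*(\Pi)$ is at most $4e^{\Lambda_A}$ outside this event, and at most $2^{m+1}$ always. The bits of $z$ are independent, so
$$\sum_k\mathsf I(z_k;\Pi)\le\mathsf I(z;\Pi)\le\mathrm E_{z,\Pi}\log_2\frac{Q_z(\Pi)}{Q^*(\Pi)}\le2+1.5\Lambda_A+4\delta m.$$
Let $Q^{k,0}$ and $Q^{k,1}$ be the distributions of $\Pi$ given $z_k=0$ and $z_k=1$. By the assumptions on $m$ and $\delta$,
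$$\frac1m\sum_k\mathrm{Hel}(Q^{k,1},Q^{k,0})\le\frac{2\cdot10^{-7}}h.$$

For each $k$, now average over all of $\omega$ except the nodes and bids of decoy $k$ itself. This turns $Q^{k,1}$ into $P_{S(\rho_p^\alpha),v}$ and $Q^{k,0}$ into $P_{S_p,v}$, where $\rho_p^\alpha$ ends with that decoy. By convexity, the expectation of $\mathrm{Hel}(P_{S(\rho_p^\alpha),v},P_{S_p,v})$ is at most $2\cdot10^{-7}/h$. Lemma 4.3(b) completes the proof. □

### 4.3 Predicting Bob's Bits

We predict that $b_i^p=1$ if Alice would have reacted to $\mathrm{probe}(b^p,i)$ by round $\tau_p$. The score of these predictions is
$$Z_p=\sum_{i=1}^L(2b_i^p-1)\,\mathbf 1\!\left[\tau_p^{\mathrm{probe}(b^p,i)}\le\tau_p\right],\qquad Z=\sum_{p=1}^hZ_p.$$

**Lemma 4.5.** *For every $p$, $\mathrm E[Z_p]\ge L/5$.*

*Proof.* We first work under $\Pr_p$. Given the setup and $\pi$, let $\phi^+$ be the probability that $\tau_p^\alpha\le\tau_p$ for a fresh $\alpha\sim\mathrm{Open}(b^p)$. Define $\phi^-$ in the same way using $\mathrm{Closed}(b^p)$.

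Condition on $v$, on $u_1,\dots,u_p$, and on $\alpha_1,\dots,\alpha_{p-1}$. These determine $S_p$ and the distribution of $\pi$, so $\pi$ is independent of the remaining choices. For $\alpha\sim\mathrm{Open}(b^p)$, the threads $\rho$ and $\rho_p^\alpha$ are exchangeable. They have independent, identically distributed bids at $u_p$. If $p<h$, they continue as random open threads from a uniformly chosen ordered pair of twins. Hence $\tau_p$ and $\tau_p^\alpha$ are exchangeable, and
$$\mathrm E_p[\phi^+]\ge1/2.$$

Next we bound the probability that $\tau_p=r+1$. Under $\Pr_p$, the output is 1 with probability at most $0.01$. The event that $\tau_p=r+1$ and the output is 0 is determined by $(\tau_p,\pi_{<\tau_p})$. It has probability at most $0.01$ under $\Pr$, and so at most $0.025$ under $\Pr_p$ by Lemma 4.3(c). Thus $\Pr_p[\tau_p=r+1]\le0.035$. Together with Lemma 4.4, this gives
$$\mathrm E_p[\phi^-]\le0.045.$$

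Let $k$ be the number of ones in $b^p$. Then
$$Z_p=k\phi^+-(L-k)\phi^-\ge\tfrac L2(\phi^+-\phi^-)-2|k-L/2|.$$
Since $b^p$ is uniform, $\mathrm E_p[Z_p]\ge0.2275L-\sqrt L\ge0.2175L$.

For a fixed setup, $Z_p$ is a function of $(\tau_p,\pi_{<\tau_p})$ with values in an interval of length $L$. By Lemma 4.3(c), replacing $\mathrm E_p$ by $\mathrm E$ loses at most $0.015L$. □

Now let $v'$ be $v$ with the item $v_\kappa$ replaced by zeros. We want to show that the score is small when Bob holds $v'$. The difficulty is that Alice's own bids contain information about $b^1,\dots,b^h$. We therefore replace her strategy by one that does not use a bid before its parting time.

Define $\widehat S$ as follows. In round $t$ it follows $S_p$, where $p$ is the least index with $t<\tau_p$. If there is no such index, it follows $S$. This is a strategy, because the choice depends only on $\pi_{<t}$. The times $\tau_p$ need not be increasing in $p$.

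**Lemma 4.6.** *Averaging over the setup, $P_{\widehat S,v'}[Z\ge hL/10]\le(r+1)^he^{-hL/200}$.*

*Proof.* Fix $\mathbf t=(t_1,\dots,t_h)\in[r+1]^h$. Define $S^{\mathbf t}$ and $Z^{\mathbf t}$ like $\widehat S$ and $Z$, with each $\tau_p$ replaced by the constant $t_p$. On transcripts with $(\tau_1,\dots,\tau_h)=\mathbf t$, we have $\widehat S(\pi)=S^{\mathbf t}(\pi)$ and $Z=Z^{\mathbf t}$. It therefore suffices to bound the average of $P_{S^{\mathbf t},v'}[Z^{\mathbf t}\ge hL/10]$ by $e^{-hL/200}$.

Generate each bid $\alpha_p$ and each message from its own independent random seed. Condition on these seeds, on $\kappa$, on $v'$, and on $\xi_1,\dots,\xi_h$. The numbers $b_u$ off the path to $\kappa$ are determined by $v'$, and the threads $\xi_p$ lie off this path. So $v_\kappa$ is still uniform, and the $hL$ bits $b_i^p$ are independent and uniform. We make three observations.

1. The strategy $S_p$ is determined by $b^1,\dots,b^{p-1}$, since its surroundings read only numbers off the path.
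2. Before round $t_p$, the strategy $S^{\mathbf t}$ uses only $S_1,\dots,S_p$, and Bob uses $v'$. So $\pi_{<t_p}$ is determined by $b^1,\dots,b^{p-1}$.
3. The strategy $S(\rho_p^\alpha)$ is determined by $b^1,\dots,b^{p-1}$ and $\alpha$. For $p<h$, this is because $\rho_p^\alpha$ passes through the twin of $u_{p+1}$, so its surroundings avoid the subtree of $u_{p+1}$.

It follows that the indicator of $\tau_p^{\mathrm{probe}(b^p,i)}\le t_p$ is determined by $b^1,\dots,b^{p-1}$ and $b_1^p,\dots,b_{i-1}^p$. In the lexicographic order on $(p,i)$, the terms of $Z^{\mathbf t}$ are thus martingale differences bounded by 1. Azuma's inequality gives the bound $\exp(-(hL/10)^2/(2hL))=e^{-hL/200}$. □

*Proof of Theorem 4.1.* Since $Z\le hL$, Lemma 4.5 gives $\Pr[Z\ge hL/10]\ge0.1$.

On any transcript, the rounds in which $\widehat S$ follows $S_p$ precede $\tau_p$. They contribute at most $\theta$ to the sum $\sum_t\eta_t$ for the pair $S,\widehat S$. Lemma 4.3(a) therefore gives $\|P_{S,v}-P_{\widehat S,v}\|_{SD}\le\sqrt{2h\theta}\le0.015$. Consequently, transcripts with $S(\pi)>2\widehat S(\pi)$ have probability at most $0.03$ under $P_{S,v}$.

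For each setup, let $\mathcal E$ be the set of transcripts with $Z\ge hL/10$ and $S(\pi)\le2\widehat S(\pi)$. Then $\Pr[\mathcal E]\ge0.07$. The strategy $S$ is induced by a distribution on inputs, so (B) gives, for every setup,
$$P_{S,v}[\mathcal E]\le e^{\Lambda_B}P_{S,v'}[\mathcal E]+\delta\le2e^{\Lambda_B}P_{\widehat S,v'}[Z\ge hL/10]+\delta.$$
Averaging and applying Lemma 4.6, we obtain $0.03\le e^{\Lambda_B}(r+1)^he^{-hL/200}$. Taking logarithms proves the theorem. □

## 5 Differential Privacy and Sensitivity-1 Functions

We now encode the inputs of the tree walk as databases. For the lower bound, changing one item must change few records. For the upper bound, we need decoders that preserve privacy on all databases, including those far from any encoding.

### 5.1 Private Decoding

**Lemma 5.1.** *Let $\mathrm{Enc}$ encode a finite set $V$ with minimum distance at least $\Delta$, a multiple of 4, and let $\Lambda\ge2$. There is a randomized decoder $\mathrm{Dec}$ that is always correct within distance $\Delta/4$ of a codeword and has the following property. For every positive $F$ on $V$ with $\max F\le e^\Lambda\min F$, the function $\ln\mathrm E[F(\mathrm{Dec}(z))]$ has sensitivity at most $32\Lambda/\Delta$.*

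*Proof.* Let $t(z)$ equal $\Lambda$ when $z$ is within distance $\Delta/4$ of the code, equal $-\Lambda$ at distance at least $\Delta/2$, and be linear in the distance in between. Its sensitivity is at most $8\Lambda/\Delta$. Put
$$\ell(t)=\frac1{1+e^{-t}},\qquad g(t)=\frac{\ell(t)-\ell(-\Lambda)}{\ell(\Lambda)-\ell(-\Lambda)}.$$
The decoder returns the message of the nearest codeword with probability $g(t(z))$, and a fixed default otherwise.

Two neighboring databases with $g>0$ have the same nearest codeword. So it suffices to show that $G(t)=g(t)F_1+(1-g(t))F_0$ satisfies $|(\ln G)'|\le4$ on $[-\Lambda,\Lambda]$, for any two values $F_0,F_1$ of $F$. As $g(-t)=1-g(t)$, we may assume $F_1\ge F_0$. Then
$$G(t)\ge\max(g(t),e^{-\Lambda})F_1\ge\ell(t)F_1/2.$$
The denominator of $g$ is at least $1/2$, and $\ell'\le\ell$. Hence $0\le G'(t)\le2\ell(t)F_1$, as required. □

### 5.2 Packing Many Items into Few Records

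From now on, set $m=h^3L$, so that $M=2h^3L$. Call $(h,L)$ *admissible* if $M^h\le2^{L/2}$ and $L\ge L_0$, where $L_0$ is a sufficiently large absolute constant.

Encoding Bob's items separately would take at least $M^h$ records. Property (iii) of Proposition 3.2 allows the items to share records. The decoder below is a form of the exponential mechanism [MT07], with a range that depends on the data.

**Lemma 5.2.** *Let $(h,L)$ be admissible, and put $s=hM$ and $D=1000L$. There are an encoding of Bob's inputs into $256sD$ records of at most $NhL$ bits, and a randomized decoder, such that:*

*(a) changing one item changes at most $D$ records, and distinct inputs have encodings at distance at least $3D/4$;*

*(b) within distance $48L$ of $\mathrm{Enc}(v)$, the decoder returns $v$ with probability at least $1-2^{-L}$;*

*(c) if $F>0$ changes by a factor of at most $e^{3L}$ when one item changes, and $\max F\le e^{3sL}\min F$, then $\ln\mathrm E[F(\mathrm{Dec}(z))]$ has sensitivity at most $1/2$.*

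*Proof.* We need sets $\Gamma(\kappa)\subseteq[256sD]$ of size at most $D$, one for each leaf, whose unions satisfy
$$|\Gamma(T)|\ge\tfrac34D|T|\quad\text{for every set $T$ of at most $s$ leaves.}\tag{1}$$
Form each $\Gamma(\kappa)$ from $D$ independent uniform draws. Among the $tD$ draws of $t\le s$ given leaves, each repeats an earlier draw with conditional probability at most $1/256$. So there are $tD/4$ repeats with probability at most $2^{tD}256^{-tD/4}=2^{-tD}$. Since $\sum_{t\ge1}N^t2^{-tD}<1$, suitable sets exist.

Record $j$ of a database $z$ is a table with an entry $z_j(\kappa)$ for each $\kappa$ such that $j\in\Gamma(\kappa)$. In $\mathrm{Enc}(v)$, this entry is $v_\kappa$. Part (a) follows.

A *guess* $\sigma$ assigns to each leaf either an item or a star. Let $T(\sigma)$ be the set of starred leaves, and let $\bar\sigma$ be the input obtained by replacing stars with zeros. Record $j$ *objects* to $\sigma$ if $z_j(\kappa)\ne\sigma(\kappa)$ for one of its entries. In particular, all of $\Gamma(T(\sigma))$ objects. Let $O_z(\sigma)$ be the set of objecting records.

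Call $\sigma$ *feasible* for $z$ if $|O_z(\sigma)|\le sD/4$ and each unstarred $\sigma(\kappa)$ equals $z_j(\kappa)$ for some $j\in\Gamma(\kappa)$. Give it weight
$$W_z(\sigma)=\exp\left(-\tfrac15|O_z(\sigma)|+100L\,|T(\sigma)|\right).$$
The decoder chooses either a feasible guess or a fallback of weight $e^{-200L}$, with probability proportional to weight. It returns $\bar\sigma$ for a guess, and the all-zero input $\mathbf 0$ for the fallback.

*Counting guesses.* If two guesses differ at $\kappa$, every record in $\Gamma(\kappa)$ objects to at least one of them. By (1), two feasible guesses therefore differ at fewer than $s$ leaves. Each leaf has at most $D+1$ feasible assignments, and $N(D+1)\le e^L$. So at most $e^{Lt}$ feasible guesses differ from a given one at exactly $t$ leaves, and there are at most $e^{Ls}$ in total.

By (1) again, a feasible guess has $|T(\sigma)|<s$ and $|O_z(\sigma)|\ge750L|T(\sigma)|$. Hence
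$$W_z(\sigma)\le e^{-|O_z(\sigma)|/15}.\tag{2}$$

*Accuracy.* Let $z$ be within distance $48L$ of $\mathrm{Enc}(v)$. Then $v$ is a feasible guess of weight at least $e^{-10L}$. A feasible guess differing from $v$ at $t\ge1$ leaves has at least $750Lt-48L$ objecting records and at most $t$ stars. Its weight is at most $e^{-40Lt}$. All options other than $v$ thus have total weight at most $3e^{-39L}$, which proves (b).

*Privacy.* Put
$$\Phi_F(z)=e^{-200L}F(\mathbf 0)+\sum_{\sigma\text{ feasible for }z}W_z(\sigma)F(\bar\sigma).$$
Then $\mathrm E[F(\mathrm{Dec}(z))]=\Phi_F(z)/\Phi_1(z)$, and the constant function 1 also meets the hypotheses of (c). So it suffices to show that $\Phi_F(z)\le e^{1/4}\Phi_F(z')$ when $z,z'$ differ only in record $j$.

By (2), the guesses with exactly $sD/4$ objecting records contribute at most
$$e^{Ls}e^{-16Ls}e^{3Ls}F(\mathbf 0)\le\tfrac14e^{-200L}F(\mathbf 0).$$
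Together with the fallback, they contribute at most $e^{1/4}$ times the fallback term.

Let $\sigma$ be any other feasible guess. Let $X$ be the set of unstarred leaves whose assigned item agrees with no record other than $j$. Obtain $\sigma'$ by starring $X$. Every record of $\Gamma(X)$ other than $j$ already objected to $\sigma$, so $O_{z'}(\sigma')\subseteq O_z(\sigma)\cup\{j\}$. Thus $\sigma'$ is feasible for $z'$, and
$$W_z(\sigma)F(\bar\sigma)\le e^{1/5}e^{-97L|X|}\,W_{z'}(\sigma')F(\bar\sigma').$$
The pair $(\sigma',X)$ determines $\sigma$, since $\sigma$ agrees with $z_j$ on $X$. Finally, $\sum_Xe^{-97L|X|}\le(1+e^{-97L})^N\le e^{1/20}$. These guesses therefore contribute at most $e^{1/4}$ times the sum in $\Phi_F(z')$. □

### 5.3 The Separation

**Theorem 5.3.** *There are constants $c>0$ and $C\ge1$ such that the following holds. Let $(h,L)$ be admissible, and consider either of two settings:*

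*(I) $\epsilon=1$, $n\ge Ch^4L^2$, and records have $M^{h+2}$ bits;*

*(II) $0<\epsilon\le M^{-h}$, $n\ge CM^hL/\epsilon$, and records are single bits.*

*Then there is a sensitivity-1 function $f\colon\Sigma^n\times\Sigma^n\to\mathbb Z$ such that:*

*(a) an $\epsilon$-differentially private protocol with at most $2^{2L}$ rounds has expected error at most $5/\epsilon$ on every input;*

*(b) every $(ch\epsilon,\epsilon2^{-h^2L})$-differentially private protocol with at most $2^{L/200}$ rounds has, on some input, error at least $L/\epsilon$ with probability greater than $1/3$.*

*The function has circuits of size polynomial in its input length. In setting (II) it is computable in polynomial time.*

*Proof.* Put $R=\lceil48L/\epsilon\rceil$ and $\Delta=4R$. Alice's input $a$ can be written in $2N(L+1)$ bits.

*The encodings.* In setting (I), Alice repeats $a$ in $h\Delta$ records, and Bob uses Lemma 5.2. In setting (II), we use binary codes that encode $k$ bits into $O(k)$ bits and correct $k$ errors in polynomial time. These are obtained from asymptotically good, efficiently decodable codes [SS96] by padding the message. Alice encodes $a$ with $k=h\Delta$, and Bob encodes each item separately with $k=\Delta$. The messages fit because $\Delta\ge192LN$. In both settings, any remaining records are dummies, and are ignored throughout.

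For an absolute constant $C_1$, Alice's encoding has at most $C_1hL/\epsilon$ records, and changing one of Bob's items changes at most $C_1L/\epsilon$ records. Both codes have minimum distance greater than $2R$.

*The function.* We extend $\mathsf{Walk}$ away from the codewords by the method of [MMP+11, Theorem 4.10]. Let $d_A(x)$ and $d_B(y)$ be the distances to the two codes, and let $a,v$ be the messages of the nearest codewords. Define
$$f(x,y)=\mathsf{Walk}(a,v)\cdot\max\{0,\,R-d_A(x)-d_B(y)\}.$$
The second factor has sensitivity 1. Wherever it is positive the nearest codewords are unique, and they agree on neighboring inputs where it is positive. Hence $f$ has sensitivity 1. To evaluate $f$, decode (by majority votes in setting (I)), re-encode, and count disagreements. Decoding succeeds whenever the second factor is positive.

*The upper bound.* Alice decodes $x$ by Lemma 5.1, with $\Lambda=3hL$ and distance $h\Delta$. In setting (I), Bob decodes by Lemma 5.2. In setting (II), he decodes each block independently by Lemma 5.1, with $\Lambda=3L$. They run the protocol of Proposition 3.2 on the results.

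The factors of a transcript are now $\mathrm E[A_{\mathrm{Dec}(x)}(\pi)]$ and $\mathrm E[B_{\mathrm{Dec}(y)}(\pi)]$. By Proposition 3.2 and the two lemmas, their logarithms have sensitivity at most $\epsilon/2$. (For Bob in setting (II), first condition on the decodings of the unchanged blocks.)

Each party then announces its distance to its code, plus integer noise $\nu$ drawn with probability proportional to $e^{-\epsilon|\nu|/2}$. The whole protocol is $\epsilon$-differentially private. Its output is the result of the walk, multiplied by the estimate of $R-d_A(x)-d_B(y)$ clipped to $[0,R]$.

The noise contributes at most $4/\epsilon$ to the expected error. The result of the walk adds to this only when $d_A(x)+d_B(y)<R$, and then it is wrong with probability at most $5\cdot2^{-L/2}$. So the expected error is at most $4/\epsilon+5R2^{-L/2}\le5/\epsilon$. There are at most $hM2^{L+1}+2\le2^{2L}$ rounds.

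*The lower bound.* Set $c=10^{-11}/C_1$. Suppose that an $r$-round protocol with the privacy stated in (b) has error less than $L/\epsilon$ with probability at least $2/3$ on every input. On encodings, $f=R\cdot\mathsf{Walk}$. So comparing the output with $R/2$ computes $\mathsf{Walk}$ with probability at least $2/3$.

Run 101 independent copies in parallel. Let the designated party announce the majority answer, flipped with probability $1/200$. The new protocol has at most $r+2$ rounds, and its transcript gives the answer with error probability at most $0.01$. Each value of the last bit has conditional probability at least $1/200$ on every input. Appending it therefore adds at most $\ln200<6$ to the first closeness parameter, and nothing to the second.

By Facts 1 and 2 of Section 2, conditions (A) and (B) of Theorem 4.1 hold with
$$\Lambda_A=10^{-8}h^2L+6,\qquad\Lambda_B=10^{-8}hL+6,\qquad\delta=101\,C_1hL\,e^{10^{-11}h^2L}\,2^{-h^2L}.$$
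For $L\ge L_0$, we have $m=h^3L\ge10^7h(\Lambda_A+2)$ and $\delta\le10^{-8}/h$. Theorem 4.1 gives
$$\ln(r+3)\ge L/200-10^{-8}L-10,$$
and hence $r>2^{L/200}$. □

Choosing parameters gives the theorem stated in the introduction.

**Theorem 5.4.** *There is a constant $\beta>0$ such that for all large $n$ and all $1\le K\le n^{1/7}$, there is a sensitivity-1 function $f\colon\Sigma^n\times\Sigma^n\to\mathbb Z$, on records of $n^{O(K)}$ bits, with the following properties.*

*(a) A 1-differentially private protocol with $2^{O(\sqrt n/K^2)}$ rounds computes $f$ with expected error at most 5 on every input.*

*(b) Every $(K,2^{-\sqrt n})$-differentially private protocol with at most $2^{\beta\sqrt n/K^2}$ rounds has, on some input, error at least $\beta\sqrt n/K^2$ with probability greater than $1/3$.*

*Proof.* Use setting (I) with $h=\lceil K/c\rceil$ and $L=\lfloor\sqrt{n/C}/h^2\rfloor$. Then $M\le n$ and $L=\Theta(\sqrt n/K^2)=\Omega(n^{3/14})$, while $h\log_2M=O(n^{1/7}\log n)$. So $(h,L)$ is admissible. Also $h^2L\le\sqrt n$. □

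**Theorem 5.5.** *For all constants $K\ge1$ and $\alpha\in(0,1)$ there is $\gamma>0$ such that the following holds for large $n$ and $\epsilon=n^{-\alpha}$. Some polynomial-time sensitivity-1 function on $\{0,1\}^n\times\{0,1\}^n$ has an $\epsilon$-differentially private protocol with expected error at most $5/\epsilon$. Every $(K\epsilon,2^{-\sqrt n})$-differentially private protocol for it with at most $2^{n^\gamma}$ rounds has expected error at least $n^\gamma/\epsilon$ on some input.*

*Proof.* Use setting (II) with $h=\lceil K/c\rceil$, $\gamma=\min(\alpha,1-\alpha)/(2h+2)$, and $L=\lceil200n^\gamma\rceil$. Then $M^hL=O(n^{\min(\alpha,1-\alpha)/2})$ and $h^2L=o(\sqrt n)$, so all conditions hold for large $n$. □

Say that one protocol *simulates* another if their outputs are within statistical distance $1/10$ on every input. This asks less than the simulation of views in [MMP+11].

**Corollary 5.6.** *Each of the following holds for some family of 1-differentially private protocols on $n$ records.*

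*(a) No $n^{1/7}$-differentially private protocol with $\mathrm{poly}(n)$ rounds simulates the family.*

*(b) The records have at most $n$ bits, and every $K$-differentially private simulation with $\mathrm{poly}(n)$ rounds has $K=\Omega(\log n/\log\log n)$.*

*(c) For any prescribed constant $K$ and $\delta=n^{-\omega(1)}$, the records have polynomial length, and no $(K,\delta)$-differentially private protocol with $\mathrm{poly}(n)$ rounds simulates the family.*

*Proof.* Take the protocols of Theorem 5.3(a) in setting (I). By Markov's inequality, a simulation has error at least $L$ with probability at most $5/L+1/10<1/3$. So Theorem 5.3(b) applies to it.

For (a), use the parameters of Theorem 5.4 with $K=n^{1/7}$. For (b), take $L=\lceil\log_2^2n\rceil$ and $h=\lfloor\log_2n/(10\log_2\log_2n)\rfloor$, so that $M^{h+2}\le n$. For (c), take $h=\lceil K/c\rceil$ and $L=\lfloor\min\{\sqrt{n/C},\log_2(1/\delta)\}/h^2\rfloor$. In each case $(h,L)$ is admissible for large $n$, and $L=\omega(\log n)$. □

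## 6 Conclusions and Open Problems

A differentially private protocol reveals little information, and yet it may have no short private substitute. Two parties can sometimes match the accuracy of a trusted server, without any cryptographic assumption, only by exchanging superpolynomially more bits than their databases contain. The private compression theorem of [MMP+11] therefore cannot be made independent of the number of rounds.

Several questions remain. For records of polynomial length, our bounds allow the privacy parameter to grow by a factor of order $\log n/\log\log n$. Does a polylogarithmic factor always suffice for polynomial communication? If only a constant factor is allowed, do $2^{\tilde O(\sqrt n)}$ rounds always suffice? Finally, our superpolynomial bounds do not cover one-bit records with constant $\epsilon$, or inverse-polynomial $\delta$. We do not know whether private compression is possible in those regimes.
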